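\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.8in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\mathsf{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ld}{\mathrm{ld}}
\newcommand{\mld}{\mathrm{mld}}
\renewcommand{\P}{\mathbb{P}}

\title{Asymptotic Optimality of the Random Code Ensemble over the Erasure Channel on an Interval of Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine, up to a factor $1+o(1)$, the least error probability of an arbitrary code over the $q$-ary erasure channel under maximum likelihood decoding with a fixed list size $L$. We assume that $L\ge3$ or that $q$ is not a prime power, and that the rate lies in an explicit interval beginning at the critical rate. The minimum is then asymptotic to the average over all codes of the given size. For $q=2$ and $L=2^\ell\ge4$, the interval contains all rates strictly between the critical rates of the general and the linear ensemble. On a possibly shorter interval, the same holds for the decoder that declares failure when more than $L$ codewords remain. The conclusion is false when $L=1$, $q\ge3$ is a prime power and the code size is a power of $q$.
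\end{abstract}

\noindent\textbf{Keywords:} Erasure channel, random code ensemble, list decoding, converse bound, exact asymptotics, matroid.

\section{Introduction}
\subsection{Background}
The $q$-ary erasure channel erases each symbol independently with probability $\ep$. Its decoding error probability can be averaged exactly over several code ensembles. Shen and Fu \cite{SF} did this for random linear codes, and Chan, Fu and Xiong \cite{CFX} for random parity-check matrices. Recently Chan \cite{Chan} treated the ensemble of all $(n,M)_q$ codes, and observed that its list decoding exponent exceeds that of the linear ensembles at small rates.

An ensemble average is an upper bound for the error probability of the best code, and one would like to know how much it loses. Above the critical rate it loses nothing in the exponent \cite{SGB,Merhav}. For list size one it loses at most a constant factor. This was shown by Elias \cite{Elias} for the binary erasure channel, and by Altu\u{g} and Wagner \cite{AW} for symmetric channels. The latter ask for bounds whose ratio tends to one \cite[Remark 1(iv)]{AW}. On the erasure channel the standard converse counts the possible received words \cite[Theorem 38]{PPV}, and it stays a constant factor below the ensemble averages. We know of no published result that closes this gap for a fixed alphabet and a positive rate.

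In this paper we close it on an explicit interval of rates, when the list size is at least $3$ or $q$ is not a prime power. In these cases the formulas of \cite{Chan} describe the best code as well as the average code. The converse comes from a structure theorem for all codes whose error probability has the optimal order.

\subsection{Statement of Main Results}
Fix integers $q\ge2$ and $L\ge1$ and numbers $\ep,R\in(0,1)$. Let $M=M_n$ satisfy $n^{-1}\log_qM\to R$. Put
$$k=\lceil\log_qM\rceil,\qquad \mu_n=Mq^{-k},\qquad b_m=\binom nm(1-\ep)^m\ep^{n-m},$$
and define $\tau>0$ by
$$R=\frac{1-\ep}{1-\ep+\tau\ep}.$$
Thus $\tau=1$ corresponds to the capacity, and $\tau=q^L$ to the critical rate for list size $L$. Our interval of rates is
\begin{equation}\label{range}
\tau_0<\tau<q^L,\qquad
\tau_0=\begin{cases}(q-1)^L&(q\text{ is not a prime power})\\
\max\left\{(q-1)^L,\ q^{\lceil\log_2(L+1)\rceil}\right\}&(q\text{ is a prime power}).\end{cases}
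\end{equation}
It is nonempty exactly when $L\ge3$ or $q$ is not a prime power.

We write $P_\mld(C,L,\ep)$ for the error probability of a code $C$ under maximum likelihood decoding with list size $L$. We write $P_\ld(C,L,\ep)$ for the probability that more than $L$ codewords agree with the received word. For $L=1$ these refer to ordinary maximum likelihood decoding and unambiguous decoding. For $\bullet\in\{\mld,\ld\}$, let $P^*_\bullet(n)$ be the minimum and $\overline P_\bullet(n)$ the average of $P_\bullet(C,L,\ep)$ over all $(n,M)_q$ codes. Let $Z(u)$ denote a Poisson variable of mean $u$, and set
$$f_\mld(N)=(N-L)_+,\qquad f_\ld(N)=N\mathbf 1_{N>L},\qquad
K_\bullet(\mu)=\frac1\mu\sum_{j\in\Z}(q\tau)^j\,\E f_\bullet(Z(\mu q^{-j})).$$

\begin{theorem}\label{Opt}
Assume (\ref{range}) and let $n\to\infty$.
\begin{enumerate}
\item Under maximum likelihood decoding with list size $L$,
$$P^*_\mld(n)\sim\overline P_\mld(n)\sim K_\mld(\mu_n)\,b_k.$$
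\item If in addition $\tau>q^{L-1}$, then
$$P^*_\ld(n)\sim\overline P_\ld(n)\sim K_\ld(\mu_n)\,b_k.$$
\end{enumerate}
\end{theorem}

The extra condition in Statement 2 follows from (\ref{range}) when $L\le4$. If $Rn$ is an integer and $M=q^{Rn}$, then $\mu_n=1$ and
$$b_k\sim\frac{q^{-nT}}{\sqrt{2\pi nR(1-R)}},\qquad T=(1-R)\log_q\frac{1-R}{\ep}+R\log_q\frac R{1-\ep}.$$

For $q=2$ and $L=2^\ell\ge4$, condition (\ref{range}) reads $2^{\ell+1}<\tau<2^L$. By \cite{Chan,CFX}, these are all the rates above the critical rate at which the general ensemble has a larger exponent than the linear ones. In the example $L=4$, $\ep=1/4$ of \cite[Figure 1]{Chan}, they are the rates $3/19<R<3/11$. The counting converse amounts to replacing $Z(u)$ by $u$ in $K_\mld$. In this example, with $R=1/5$ and $\mu=1$, the term $j=0$ of $K_\mld$ alone is more than $13$ times the resulting constant.

Theorem \ref{Opt} follows from the next result. Choose $m$ coordinates and a word on these coordinates, both uniformly at random. Let $N_m(C)$ be the number of codewords of $C$ that agree with this word.

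\begin{theorem}\label{Str}
Assume (\ref{range}), and let $C_n$ be $(n,M)_q$ codes with $P_\mld(C_n,L,\ep)=O(b_k)$. Then every subsequence has a further subsequence along which $\mu_n$ tends to a limit $\mu$ and, for every $j\in\Z$,
$$N_{k+j}(C_n)\longrightarrow\sum_{m\ge1}mZ_{m,j}\quad\text{in distribution}.$$
Here $\Lambda_1,\Lambda_2,\ldots$ are nonnegative random variables with $\E\sum_m m\Lambda_m=\mu$, and given these, $Z_{1,j},Z_{2,j},\ldots$ are independent Poisson variables with means $\Lambda_1q^{-j},\Lambda_2q^{-j},\ldots$. If $\tau>q^{L-1}$, then $\Lambda_m=0$ for $m\ge2$.
\end{theorem}

The last result shows that restrictions on the alphabet and on the rate are both needed.

\begin{theorem}\label{Neg}
Let $M=q^k$. Then $\limsup_n P^*_\bullet(n)/\overline P_\bullet(n)<1$ in each of the following cases:
\begin{enumerate}
\item $q\ge3$ is a prime power, $L=1$, $1<\tau<q$ and $\bullet\in\{\mld,\ld\}$;
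\item $q$ is a power of $2$, $L=2$, $2\le\tau<q^2$ and $\bullet=\ld$;
\item $q=56$, $L=1$, $1<\tau\le3/2$ and $\bullet=\mld$.
\end{enumerate}
\end{theorem}

In particular, for $q\ge3$, $L=1$, $M=q^k$ and $q-1<\tau<q$, the ensemble of all codes is asymptotically optimal if and only if $q$ is not a prime power. We do not determine the optimal constant outside (\ref{range}), and our proof gives no rate of convergence.

Section \ref{Pre} collects the facts we need on decoding and on matroids. Section \ref{P1} deduces Theorem \ref{Opt} from Theorem \ref{Str}. Sections \ref{P2} and \ref{P3} prove Theorems \ref{Str} and \ref{Neg}.

\section{Preliminaries}\label{Pre}
\subsection{Decoding Principles}
An $(n,M)_q$ code is an $M$-subset of $Q^n$, where $|Q|=q$. The transmitted codeword is uniform. Suppose that $N$ codewords agree with the received word on the unerased coordinates.
\begin{itemize}
\item In \textbf{maximum likelihood decoding} with list size $L$, the decoder outputs $\min\{N,L\}$ of them. It misses the transmitted codeword with probability $f_\mld(N)/N$. No decoder with list size $L$ does better.
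\item In \textbf{list decoding} as defined in \cite{SF,Chan}, the decoder fails if $N>L$, that is, with probability $f_\ld(N)/N$. The case $L=1$ is \textbf{unambiguous decoding}.
\end{itemize}
Note that $f_\mld\le f_\ld\le(L+1)f_\mld$.

\subsection{Decoding Error Probability of a Code and of the Ensemble}
Given the unerased coordinates, a word that agrees with $N$ codewords is received with probability $N/M$. Hence
\begin{equation}\label{gen}
\frac{P_\bullet(C,L,\ep)}{b_k}=\frac1{\mu_n}\sum_{j=-k}^{n-k}\frac{b_{k+j}}{b_k}\,q^j\,\E f_\bullet(N_{k+j}(C)),
\qquad \E N_{k+j}(C)=\mu_nq^{-j}.
\end{equation}
Put $\tau_n=b_{k+1}/b_k$. Then $\tau_n\to\tau$, and since $(b_m)$ is log-concave,
\begin{equation}\label{dom}
b_{k+j}/b_k\le\tau_n^j\ \text{ for all }j,\qquad b_{k+j}/b_k\to\tau^j\ \text{ for fixed }j.
\end{equation}

\begin{lemma}\label{Ens}
If $1<\tau<q^L$, then $\overline P_\bullet(n)\sim K_\bullet(\mu_n)b_k$.
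\end{lemma}
\begin{proof}
The function $K_\bullet$ is positive and continuous on $[1/q,1]$, so we may assume $\mu_n\to\mu$. Suppose that $k+j$ symbols are unerased. In a random code, the number $H$ of other codewords that agree with the received word is hypergeometric (see \cite[Theorem 1]{Chan}). Namely, $M-1$ words are drawn from $q^n-1$, of which $q^{n-k-j}-1$ are marked. So $H\to Z(u)$ in distribution, where $u=\mu q^{-j}$, and
$$\E\frac{f_\bullet(H+1)}{H+1}\longrightarrow\E\frac{f_\bullet(Z(u)+1)}{Z(u)+1}=\frac{\E f_\bullet(Z(u))}u.$$
The left side is at most $\P(H\ge L)\le\min\{1,\E\binom HL\}\le\min\{1,q^{-jL}\}$. The lemma follows from (\ref{dom}) and dominated convergence.
\end{proof}

\subsection{Matroids}
We follow the terminology of \cite{Oxley}, and write $r$ for the rank function. We use the Growth Rate Theorem of Geelen, Kung and Whittle \cite{GKW} in the following form. \emph{Let $\mathcal M$ be a class of matroids, closed under minors and isomorphism, that does not contain all simple matroids of rank $2$. Then either $|X|=O(r(X)^2)$ for the simple matroids $X\in\mathcal M$, or there is a prime power $s$ such that $\mathcal M$ contains all $\F_s$-representable matroids.}

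Let $\mathcal M_q$ be the class of matroids $X$ that have a random subset $A$ with $\P(T\subseteq A)=q^{-r(T)}$ for all $T\subseteq X$.

\begin{lemma}\label{Mat}
If $q$ is not a prime power, then $|X|=O(r(X)^2)$ for the simple matroids $X\in\mathcal M_q$.
\end{lemma}
\begin{proof}
The class is minor-closed: to delete $x$, forget it, and to contract $x$, condition on $x\in A$. By inclusion and exclusion, as in the critical theorem of Crapo and Rota \cite{CR},
$$0\le\P(A=\emptyset)=\sum_{T\subseteq X}(-1)^{|T|}q^{-r(T)}=q^{-r(X)}\chi_X(q),$$
where $\chi_X$ is the characteristic polynomial. A line with $l$ points has $\chi_X(q)=(q-1)(q-l+1)$, which is negative for $l>q+1$.

Let $s$ be a prime power. Since $q$ is not a power of $s$, we have $s^{d-1}<q<s^d$ for some $d\ge1$. The projective geometry $\mathrm{PG}(d,s)$ then has $\chi_X(q)=\prod_{i=0}^d(q-s^i)<0$, so it is not in $\mathcal M_q$. Now apply the Growth Rate Theorem.
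\end{proof}

\section{Proof of Theorem \ref{Opt}}\label{P1}
Let $C_n$ attain $P^*_\bullet(n)$. By Lemma \ref{Ens}, Theorem \ref{Str} applies to these codes. Take a subsequence as in that theorem and write $W_j=\sum_mmZ_{m,j}$. By (\ref{gen}), (\ref{dom}) and Fatou's lemma,
\begin{equation}\label{low}
\liminf\frac{P^*_\bullet(n)}{b_k}\ge\frac1\mu\sum_{j\in\Z}(q\tau)^j\,\E f_\bullet(W_j).
\end{equation}
Since $P^*_\bullet\le\overline P_\bullet$, it suffices to show that the right side is at least $K_\bullet(\mu)$. Put $\varphi(u)=\E f_\bullet(Z(u))$.

\medskip\noindent\textbf{1. Maximum likelihood decoding.}
The function $f_\mld$ is convex. If $Z^1,\ldots,Z^m$ are independent copies of $Z$, then $Z^1+\cdots+Z^m$ is the average of $mZ^1,\ldots,mZ^m$. So, conditionally on the $\Lambda_m$, replacing $mZ_{m,j}$ by a sum of $m$ independent copies of $Z_{m,j}$ cannot increase $\E f_\mld(W_j)$. We do this for every $m$. The function $\varphi$ is also convex, because $\varphi'(u)=\P(Z(u)\ge L)$. Therefore
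$$\E f_\mld(W_j)\ge\E\varphi\Big(q^{-j}\sum_mm\Lambda_m\Big)\ge\varphi(\mu q^{-j}),$$
and Statement 1 follows.

\medskip\noindent\textbf{2. List and unambiguous decoding.}
Now $\Lambda_m=0$ for $m\ge2$. So the right side of (\ref{low}) is $\E\Phi(\Lambda_1)/\mu$, where $\Phi(\lambda)=\sum_j(q\tau)^j\varphi(\lambda q^{-j})$. By Jensen's inequality it suffices to show that $\Phi$ is convex. Here $\varphi(u)=u\P(Z(u)\ge L)$. With $u_j=\lambda q^{-j}$ and $\kappa=\tau q^{-L}$, differentiation gives
$$\Phi''(\lambda)=\frac{\lambda^{L-1}}{(L-1)!}\sum_j\kappa^je^{-u_j}(L+1-u_j).$$
Let $(p_j)$ be the probability vector proportional to $\kappa^je^{-u_j}$, and let $\bar u=\sum_jp_ju_j$. We need $\bar u\le L+1$. Shifting $j$ by one and using Jensen's inequality, we get
$$\kappa^{-1}=\sum_jp_je^{(1-1/q)u_j}\ge e^{(1-1/q)\bar u}.$$
If $q\ge3$, then $\tau>(q-1)^L$ gives $\ln\kappa^{-1}<L/(q-1)$, so $\bar u<qL/(q-1)^2<L$. If $q=2$, then $\kappa>1/2$, so $\bar u<2\ln2<L+1$. This proves Theorem \ref{Opt}.\qed

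\section{Proof of Theorem \ref{Str}}\label{P2}
We reveal the received symbols one at a time and pass to a limit, in which the list evolves by independent steps from the infinite past. We then show that the members of the list survive a step independently, unless they are indistinguishable.

This viewpoint resembles that of Ruzmaikina and Aizenman \cite{RA} for competing particles, where independence is assumed. The matroid in Section \ref{Mut} is analogous to that of an almost affine code \cite{SA}, but its elements are codewords rather than coordinates. Lemma \ref{Cube} is suggested by local modularity in model theory \cite{CHL}. No result of these three papers is used. Throughout, $\alpha=1/q$.

\subsection{Limiting Lists}
A \emph{configuration} is a finite set $S$ of points, together with the law of a random column $\xi\in Q^S$. A \emph{test} is a pair $\omega=(\xi,a)$, where $a\in Q$ is uniform and independent of $\xi$. The points that \emph{pass} it form the set $A=\{x:\xi_x=a\}$. We regard $A$ as a configuration, with the marginal column law. The \emph{type} of a tuple of distinct points is its marginal column law.

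In a fixed configuration, $\tE$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the expectation, inner product and $L^2$ norm over one test. A subscript $x$ denotes conditioning on $x\in A$. Put
$$e_x=\mathbf 1_{x\in A},\qquad g_U=\frac1{|U|}\sum_{y\in U}e_y,\qquad w(T)=\tE\prod_{x\in T}e_x,$$
with $g_\emptyset=0$. For nonempty $U$ we have $\sum_ag_U(\xi,a)=1$, and hence $\tE g_U=\alpha$. The \emph{overlap} of $x$ and $y$ is $\tE_xe_y$, which is the probability that $\xi_x=\xi_y$. The symbols $\E$ and $\P$ refer to random configurations.

Order the coordinates of $C_n$ at random and choose a uniform symbol for each. Let $\Sigma_j^{(n)}$ be the set of codewords that match the first $k+j$ symbols. Its random column is a uniform one of the remaining $n-k-j$ coordinates. Then $|\Sigma_j^{(n)}|$ has the law of $N_{k+j}(C_n)$. Moreover, $\Sigma^{(n)}_{j+1}$ results from $\Sigma^{(n)}_j$ by one test, up to a change of $O(1/n)$ in the column law.

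Configurations of bounded size, taken up to isomorphism, form a compact space. The law of the result of a test depends continuously on the configuration, and $\E|\Sigma_j^{(n)}|\le q^{-j}$. A diagonal argument therefore gives a subsequence along which $\mu_n\to\mu$ and $\Sigma^{(n)}_j\to\Sigma_j$ in distribution for every $j\in\Z$. The limits satisfy the following for all $j\in\Z$ and $d\ge1$:
\begin{equation}\label{chain}
\text{the points of $\Sigma_{j-d}$ that pass $d$ independent tests have the law of $\Sigma_j$.}
\end{equation}

\begin{lemma}\label{Tail}
For every $j\in\Z$:
\begin{enumerate}
\item $\E|\Sigma_j|=\mu q^{-j}$;
\item $\E|\Sigma_j|^{1+s}<\infty$ whenever $s>0$ and $q^s<\tau$;
\item almost surely, $w(T)\le1/(q\tau)$ for all $T\subseteq\Sigma_j$ with $|T|>L$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the hypothesis on $C_n$, (\ref{gen}) and (\ref{dom}), there is a constant $c_0$ such that
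\begin{equation}\label{decay}
\E f_\ld(|\Sigma_j|)\le\limsup_n\E f_\ld(N_{k+j}(C_n))\le c_0(q\tau)^{-j}\qquad(j\in\Z).
\end{equation}
Hence $\mu-c_0\tau^{-j}\le q^j\E|\Sigma_j|\le\mu$. The middle term does not depend on $j$, by (\ref{chain}). Letting $j\to\infty$ gives Statement 1.

Any $d$ columns divide $\Sigma_j$ into $q^d$ classes, and the symbols of the tests select one class uniformly. If $|\Sigma_j|\ge2Lq^d$, then at least half of the points lie in classes of size greater than $L$. Thus
$$\E\big[|\Sigma_j|\mathbf 1_{|\Sigma_j|\ge2Lq^d}\big]\le2q^d\,\E f_\ld(|\Sigma_{j+d}|)=O(\tau^{-d}),$$
which gives Statement 2.

Finally, suppose that with probability $p>0$ there is $T\subseteq\Sigma_j$ with $|T|>L$ and $w(T)\ge v$. Then $pv^d\le\P(|\Sigma_{j+d}|>L)\le c_0(q\tau)^{-j-d}$ for all $d$, so $v\le1/(q\tau)$.
\end{proof}

Call two points \emph{twins} if their overlap is $1$. Twins pass and fail together. Until Section \ref{End} we keep only one point from each class of twins, and still write $\Sigma_j$ for the result. Then (\ref{chain}) and Statements 2 and 3 of Lemma \ref{Tail} remain true, and $q^j\E|\Sigma_j|$ remains a positive constant.

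We say that a pattern \emph{occurs} if some $\Sigma_j$ contains it with positive probability. Let $\beta$ be the supremum of the numbers $b$ such that two distinct points of overlap greater than $b$ occur. Almost surely, every nonempty $U\subseteq\Sigma_j$ satisfies
\begin{equation}\label{norm}
\alpha^2\le\|g_U\|^2\le\alpha\beta+1/|U|.
\end{equation}
Arbitrarily large sets occur, so $\beta\ge\alpha$.

\subsection{Copies of a Tuple}
\begin{lemma}\label{Copy}
Let $\cO$ be a Borel set of types of tuples $(F,G)$, with $|F|$ and $|G|$ fixed, on which $w(F\cup G)<w(F)$. Suppose that a tuple with type in $\cO$ occurs. Then for every $l$ there occurs a tuple $F$ together with $l$ different tuples $G$ for which $(F,G)$ has type in $\cO$.
\end{lemma}
\begin{proof}
There are $j$ and $K$ for which the following event has probability $p>0$: we have $|\Sigma_j|\le K$, and $\Sigma_j$ contains a tuple $(F,G)$ with type in $\cO$ such that all of $F$, but not all of $G$, passes the next test.

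Obtain $\Sigma_{j+1}$ from $\Sigma_{j+1-d}$ by $d$ independent tests. Let $E_t$ be the event that $|\Sigma_{j+1}|\le K$ and that $\Sigma_{j+1-d}$ contains $(F,G)$ with type in $\cO$, where $F\subseteq\Sigma_{j+1}$ and the $t$-th test is the only one failed by a point of $G$. Then $\P(E_d)\ge p$. Since the tests are exchangeable, $\P(E_t)\ge p$ for all $t$.

A given tuple $(F,G)$ accounts for at most one $t$. So if the conclusion fails for $l$, at most $lK^{|F|}$ of the events hold at once. This gives $dp\le lK^{|F|}$ for all $d$, which is impossible.
\end{proof}

\begin{corollary}\label{Pred}
\begin{enumerate}
\item We have $\beta\le\tau^{-1/L}<1/(q-1)$.
\item Almost surely, for all $F\subseteq\Sigma_j$ and $x\in\Sigma_j$ with $w(F\cup\{x\})<w(F)$,
$$\big\|\tE[e_x\mid A\cap F]\big\|^2\le\alpha\beta.$$
\end{enumerate}
\end{corollary}
\begin{proof}
1. Let $0<b<\beta$. There are no twins, so Lemma \ref{Copy} gives a point $x$ and a set $U$ of $l$ points whose overlaps with $x$ exceed $b$. By Jensen's inequality, $\tE[e_xg_U^L]\ge\alpha b^L$. The left side is the average of $w(\{x,y_1,\ldots,y_L\})$ over $U^L$. By Lemma \ref{Tail} it is at most $1/(q\tau)+L^2/l$. Let $l\to\infty$ and $b\to\beta$. The second inequality follows from (\ref{range}).

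2. Suppose not. Then there are a size $|F|$, a rational $\delta>0$ and a rational-valued function $h$ of $(e_y)_{y\in F}$ such that tuples $(F,x)$ occur with
$$w(F\cup\{x\})<w(F),\qquad\langle e_x,h\rangle>(\sqrt{\alpha\beta}+\delta)\|h\|.$$
Lemma \ref{Copy} gives a set $U$ of $l$ such points $x$ for a single $F$. Averaging over $U$ gives $\|g_U\|>\sqrt{\alpha\beta}+\delta$. This contradicts (\ref{norm}) for large $l$.
\end{proof}

\subsection{Pairwise Independence}
\begin{lemma}\label{Pair}
We have $\beta=\alpha$.
\end{lemma}
\begin{proof}
Suppose not, so that $1/q<\beta<1/(q-1)$. For a small $\eta>0$, call $y\ne x$ a \emph{neighbor} of $x$ if their overlap exceeds $\beta-\eta$. Neighbors occur, by the definition of $\beta$. Whenever we choose a particular test below, it is one of positive probability.

\medskip\noindent\textbf{Case 1.} $q=2$.

Here $\tau>4$, so $\E|\Sigma_j|^3<\infty$. Choose $j$ such that the expected number $p$ of points of $\Sigma_j$ that have a neighbor is positive. For $x\in\Sigma_{j-d}$, let $U$ be its set of neighbors in $\Sigma_{j-d}$, and let $Y=\sum_{y,y'\in U}(\tE_x[e_ye_{y'}])^d$. By (\ref{chain}),
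$$\alpha^d\,\E\sum_x1=\E|\Sigma_j|,\qquad
\alpha^d\,\E\sum_x\min\{1,\beta^d|U|\}\ge p,\qquad
\alpha^d\,\E\sum_xY\le\E|\Sigma_j|^3.$$
So there is $K$, independent of $d$, such that with positive probability some $x$ has $|U|\ge\beta^{-d}/K$ and $Y\le K$. For this $x$, the number of pairs in $U^2$ with $\tE_x[e_ye_{y'}]>\beta^2+\eta$ is at most $K(\beta^2+\eta)^{-d}$. This is $o(|U|^2)$ as $d\to\infty$.

Changing the symbol of a test replaces each $e_y$ by $1-e_y$. Hence $\tE[g_U\mid x\notin A]\ge1-\beta$, and some test has $x\notin A$ and $g_U\ge1-\beta$. Let $F$ be the set of points of $U$ that pass this test. Then $w(F\cup\{x\})<w(F)$ and $|F|\ge(1-\beta)|U|$. Thus $\tE_xg_F^2\le\beta^2+\eta+o(1)$ and $\tE_xg_F\ge\beta-\eta$. The same symmetry gives
$$\|g_F-(1-\beta)-(2\beta-1)e_x\|^2=\tE_x(g_F-\beta)^2\le3\eta+o(1).$$
By Corollary \ref{Pred}, the squared distance from $e_x$ to any function of $A\cap F$ is at least $(1-\beta)/2$. So the left side is at least $(2\beta-1)^2(1-\beta)/2$. This is a contradiction for small $\eta$.

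\medskip\noindent\textbf{Case 2.} $q\ge3$.

Third moments may now be infinite, but $\tau>q-1>\sqrt q$ gives $\E|\Sigma_j|^{3/2}<\infty$. Steps 1--3 hold almost surely for every point $x$ of every $\Sigma_j$.

\smallskip\noindent\emph{Step 1. There is $c=c(q,\beta)\in(0,1)$ such that, for any sets $U,U'$ of at least $1/c$ points, some test has $x\notin A$, $g_U\ge c$ and $g_{U'}\ge c$.}

Otherwise one of the two functions, say $g_U$, is less than $c$ with probability at least $(1-\alpha)/2$. By the Cauchy--Schwarz inequality and (\ref{norm}),
$$\alpha=\tE g_U\le c+\sqrt{(\alpha\beta+c)(1+\alpha)/2}.$$
This fails for small $c$, because $\beta<1/(q-1)\le2/(q+1)=2\alpha/(1+\alpha)$.

\smallskip\noindent\emph{Step 2. Let $0<\gamma<1$ and $\eta=\gamma^2/50$. There is $l_0$ such that $\|g_U-g_{U'}\|\le\gamma$ for any sets $U,U'$ of at least $l_0$ neighbors of $x$.}

Let $F$ be a set of neighbors with $w(F\cup\{x\})<w(F)$, and put $\hat g=\tE[e_x\mid A\cap F]$. For nonempty $W\subseteq F$, Corollary \ref{Pred} and (\ref{norm}) give
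\begin{equation}\label{close}
\|g_W-\hat g\|^2=\|g_W\|^2-2\langle g_W,e_x\rangle+\|\hat g\|^2\le\eta+1/|W|.
\end{equation}
Suppose that $\langle g_U-g_{U'},v\rangle>\gamma$ for a unit vector $v$. Let
$$U_1=\{y\in U:\langle e_y-g_U,v\rangle\ge-\gamma/3\},\qquad
U_1'=\{y\in U':\langle e_y-g_{U'},v\rangle\le\gamma/3\}.$$
These inner products have average zero and absolute value at most $2$. So both sets have at least $\gamma l_0/7$ points.

Take the test given by Step 1 for $U_1$ and $U_1'$. Let $W$ and $W'$ be their subsets that pass it, and apply (\ref{close}) with $F=W\cup W'$. For large $l_0$,
$$\|g_W-g_{W'}\|\le2\sqrt{\eta+7/(c\gamma l_0)}<\gamma/3.$$
But $\langle g_W-g_{W'},v\rangle>\gamma/3$ by construction, a contradiction.

\smallskip\noindent\emph{Step 3. There is $\delta=\delta(q,\beta)\in(0,1)$ such that, if $\gamma$ is small, then $\operatorname{Var}_x(g_U)\ge\delta$ for every set $U$ of at least $l_1=l_0/c$ neighbors of $x$.}

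Since $1/\beta$ is not an integer, no probability vector has all its entries in $\{0,\beta\}$. By compactness there is $\delta\in(0,1)$ with $\alpha\sum_ap_a(p_a-\beta)^2\ge\delta$ for all probability vectors $(p_a)_{a\in Q}$. Hence $\tE[g_F(g_F-\beta)^2]\ge\delta$ for every nonempty $F$.

By Step 1 there is $F\subseteq U$ with $|F|\ge l_0$ and $w(F\cup\{x\})<w(F)$. By (\ref{close}), $\|g_F-\hat g\|\le\gamma$. As $g_F$ is a function of $A\cap F$,
$$\tE[e_x(g_F-\beta)^2]=\tE[\hat g\,(g_F-\beta)^2]\ge\delta-\gamma.$$
Step 2 now gives $\tE_x(g_U-\beta)^2\ge q(\delta-3\gamma)$. The claim follows, since $|\tE_xg_U-\beta|\le\eta$.

\smallskip\noindent\emph{Step 4. We show that a single test has too much influence on the number of neighbors.}

Fix $\gamma$ as in Step 3, with $\sqrt q\,\gamma\le\delta/8$. The function $u^{1/4}-u/4$ increases on $[0,1]$. So for sets $U\subseteq V$ of neighbors of $x$ with $|U|\ge l_1$, Steps 2 and 3 give
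\begin{equation}\label{cov}
\operatorname{Cov}_x(g_U^{1/4},g_V)\ge\tfrac14\operatorname{Var}_x(g_U)-\sqrt q\,\gamma\ge\delta/8.
\end{equation}
Let $D_i(x)$ be the number of neighbors of $x$ in $\Sigma_i$, and let $a_i=\E\sum_{x\in\Sigma_i}D_i(x)^{1/4}<\infty$. Jensen's inequality gives $a_{i+1}\le\alpha\beta^{1/4}a_i$, while $\E|\Sigma_{i+1}|=\alpha\E|\Sigma_i|$. Some $a_i$ is positive, so $a_i/\E|\Sigma_i|\to\infty$ as $i\to-\infty$. We can therefore fix $j$ with
$$\theta:=\delta a_{j-1}/8-2l_1^{1/4}\,\E|\Sigma_{j-1}|>0.$$

Obtain $\Sigma_{j-1}$ and $\Sigma_j$ from $\Sigma_{j-d}$ by independent tests $\omega_1,\ldots,\omega_d$. For $x\in\Sigma_{j-d}$, let $V$ be its set of neighbors in $\Sigma_{j-d}$, and put $h_x=g_V-\tE_xg_V$. Define
$$I_t=\E\sum_{x\in\Sigma_j}D_j(x)^{1/4}h_x(\omega_t).$$
If $U$ is the set of neighbors of $x$ in $\Sigma_{j-1}$, then $D_j(x)=|U|g_U(\omega_d)$. We use (\ref{cov}) when $|U|\ge l_1$, and bound the covariance below by $-1$ otherwise. This gives
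$$I_d=\alpha\,\E\sum_{x\in\Sigma_{j-1}}|U|^{1/4}\operatorname{Cov}_x(g_U^{1/4},g_V)\ge\alpha\theta.$$

On the other hand, $I_1=\cdots=I_d$ by exchangeability. Given $\Sigma_{j-d}$ and the event $x\in\Sigma_j$, the variables $h_x(\omega_t)$ are independent, centered and bounded by $1$. Averaging over $t$ and using the Cauchy--Schwarz inequality, we obtain
$$I_d\le\big(\E|\Sigma_j|^{3/2}\big)^{1/2}\big(\E|\Sigma_j|/d\big)^{1/2}.$$
The two bounds are incompatible for large $d$.
\end{proof}

\subsection{Mutual Independence}\label{Mut}
By Lemma \ref{Pair}, the conditional expectation in Corollary \ref{Pred} has mean $\alpha$ and norm at most $\alpha$. So it is constant. Hence, almost surely,
$$w(F\cup\{x\})\in\{w(F),\ \alpha w(F)\}\qquad\text{for all $F$ and $x$.}$$
If neither $x$ nor $y$ lowers $w(F)$, then they do not lower it together. Thus $r=-\log_qw$ is the rank function of a matroid on $\Sigma_j$. This matroid belongs to $\mathcal M_q$, and it is simple because there are no twins.

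For a nonempty subset $X$, the function $g_X$ has variance $\alpha(1-\alpha)/|X|$ and equals $1$ with probability $\alpha^{r(X)}$. Therefore
\begin{equation}\label{size}
|X|\le q^{r(X)}.
\end{equation}
A matroid \emph{occurs} if it occurs as a restriction of some $\Sigma_j$. The \emph{support} of a point in a basis $B$ is the least subset of $B$ that spans it.

\begin{lemma}\label{Split}
Let $X$ occur, let $B$ be a basis of $X$, and let $b\in B$. Let $F$ be the span of $B\setminus\{b\}$ in $X$, and put $G=X\setminus F$. Then for every $l$ there occurs a matroid on a disjoint union $F\cup G^1\cup\cdots\cup G^l$, of rank $r(F)+l$, in which each $F\cup G^i$ is isomorphic to $X$ by a map fixing $F$ pointwise.
\end{lemma}
\begin{proof}
Since $w(X)=\alpha w(F)$, Lemma \ref{Copy} gives arbitrarily many copies of $G$ over a single $F$. Their union has arbitrarily large rank, by (\ref{size}). Each copy has rank one over $F$, so we can greedily choose $l$ copies of which each raises the rank by one. They are disjoint, because any point of a copy spans that copy over $F$. Only finitely many matroids can arise in this way, so one of them occurs.
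\end{proof}

We call this operation \emph{splitting $b$ into $l$ copies}. The copies $b^1,\ldots,b^l$ of $b$ form a basis together with $B\setminus\{b\}$. A point with support $D\ni b$ gives $l$ points, with supports $(D\setminus\{b\})\cup\{b^i\}$.

\begin{lemma}\label{Cube}
Suppose that a circuit occurs. Then:
\begin{enumerate}
\item $q$ is a prime power;
\item for every $t\ge1$, a matroid with $2^t$ points and rank at most $t+1$ occurs.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that arbitrarily large circuits occur. Let $\{z,b_1,\ldots,b_m\}$ be a circuit that occurs. Then $m\ge2$, by simplicity. Split each of $b_2,\ldots,b_m$ into two copies. This gives two circuits of size $m+1$ that meet only in $b_1$, and whose union has nullity two. In such a union the complements of the circuits form a partition. So the union without $b_1$ is a circuit, of size $2m>m+1$.

1. Take $m\ge3$ and split each of $b_1,b_2,b_3$ into $l$ copies. The result is a simple matroid in $\mathcal M_q$ with at least $l^3$ points and rank $3l+m-3$. Let $l\to\infty$ and apply Lemma \ref{Mat}.

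2. Take $m>t$. We show by induction on $i\le t$ that there occurs a matroid $B\cup H$, with basis $B$, such that $|H|=2^i$, $r(H)\le i+1$, and some $m-i$ elements of $B$ lie in the support of every point of $H$. For $i=0$ take $H=\{z\}$.

Suppose this holds for some $i<t$. Split one of the $m-i$ common elements, and let $H^1,H^2,\ldots$ be the resulting copies of $H$. Put $s=|B|$. By Ramsey's theorem we may keep $l$ copies, with $l$ arbitrarily large, such that for $a\le s+2$ the union of any $a$ of them has a rank $\rho(a)$ depending only on $a$. We may also assume that the function $\rho$ is the same for infinitely many $l$.

The increments of $\rho$ are at least $1$ by Lemma \ref{Split}, and they are nonincreasing by submodularity. Also $\rho(s)\le2s-1$. It follows that
$$\rho(s+1)=\rho(s)+1,\qquad\rho(s+2)=\rho(s)+2.$$
Let $Y_l$ be the fraction of the $l$ copies that are contained in $A$. Then $\tE Y_l^a=\alpha^{\rho(a)}+O(1/l)$ for $a\le s+2$. So a subsequential limit $Y$ in distribution has moments $\tE Y^a=\alpha^{\rho(a)}$ for these $a$. In particular $\tE[Y^s(Y-\alpha)^2]=0$, and thus $Y\in\{0,\alpha\}$. This gives $\tE Y^2=\alpha\tE Y$, that is, $\rho(2)=\rho(1)+1$.

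Hence $H^1\cup H^2$ has $2^{i+1}$ points and rank at most $i+2$. The other $m-i-1$ common elements still lie in all the supports. This completes the induction.
\end{proof}

Suppose that a circuit occurs, and let $t=\lceil\log_2(L+1)\rceil$. By Lemma \ref{Cube}, $q$ is a prime power, and a set $T$ with $|T|>L$ and $w(T)\ge q^{-t-1}$ occurs. Lemma \ref{Tail} then gives $\tau\le q^t$, contrary to (\ref{range}).

So no circuit occurs. Almost surely $w(T)=\alpha^{|T|}$ for all $T\subseteq\Sigma_j$, which means that the points pass a test independently.

\subsection{Completion of the Proof}\label{End}
We now restore the twins. Let $\nu_m(i)$ be the number of twin classes of size $m$ in $\Sigma_i$. We have shown that, given $\Sigma_i$, the classes survive to level $j>i$ independently, each with probability $q^{i-j}$.

For each $m$, the variables $q^i\nu_m(i)$ form a martingale under the tests. So those with $i\le0$ are uniformly integrable. Along a subsequence $i\to-\infty$ they converge in distribution, jointly in $m$, to variables $\Lambda_m$ with the same means. By Lemma \ref{Tail}, $\sum_mm\E\Lambda_m=\mu$.

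The classes of size greater than $m_0$ contribute $q^{-j}\sum_{m>m_0}m\E\Lambda_m$ to $\E|\Sigma_j|$, and this tends to zero as $m_0\to\infty$. The Poisson limit of the binomial distribution now shows that $|\Sigma_j|$ has the law of $\sum_mmZ_{m,j}$.

Finally, suppose that twins occur in $\Sigma_j$. The probability that $\Sigma_j$ is nonempty while $\Sigma_{j-d}$ has fewer than $L$ classes is at most $L\alpha^d$. So there occur $L$ classes, one of which has at least two points. Their union $T$ has $|T|>L$ and $w(T)=q^{-L}$. By Lemma \ref{Tail} this forces $\tau\le q^{L-1}$. Theorem \ref{Str} is proved.\qed

\section{Proof of Theorem \ref{Neg}}\label{P3}
Put $\psi(u)=\E f_\bullet(Z(u))/u$, so that $K_\bullet(1)=\sum_j\tau^j\psi(q^{-j})$. In each case we give an ensemble whose average error probability with $k+j$ unerased symbols is at most a number $\pi_j$ independent of $n$. By (\ref{dom}) and Lemma \ref{Ens}, it then suffices to show that
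$$\sum_{j\ge0}\tau^j\big(\psi(q^{-j})-\pi_j\big)>\sum_{j<0}\tau^j\big(\pi_j-\psi(q^{-j})\big).$$
We call the left side the gain and the right side the loss.

\medskip\noindent\textbf{Case 1.} Take a uniform $k$-dimensional subspace of $\F_q^n$. The number $N$ of codewords that agree with the received word is a power of $q$, and $\E(N-1)\le q^{-j}$.

For unambiguous decoding we may take $\pi_j=q^{-j}/2$ for $j\ge0$, and $\pi_j=1$ for $j<0$. Here $\psi(u)=1-e^{-u}$, which is at least $(1-1/e)u$ for $u\le1$. The gain exceeds $0.13$, and the loss is at most $\sum_{i\ge1}e^{-3^i}<0.06$.

For maximum likelihood decoding, the inequality $1-1/N\le(N-1)/q$ allows $\pi_j=q^{-j-1}$ for $j\ge0$. For $j<0$ we have $N=q^{-j}N'$, where $N'$ counts the dual codewords supported on the unerased coordinates. Since $\E(N'-1)\le q^j$, we may take $\pi_j=1-q^j(1-q^{j-1})$. Now $\psi(u)=1-(1-e^{-u})/u$ is concave, so $\psi(u)\ge u/e$ for $u\le1$. Also $\psi(u)\ge1-1/u$. The gain is at least $(1/e-1/q)q/(q-1)>0.05$, and the loss is at most $\sum_{i\ge1}q^{-2i-1}\le1/24$.

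\medskip\noindent\textbf{Case 2.} Take a uniform $\F_2$-subspace of $\F_q^n$ of size $q^k$. Now $N$ is a power of $2$, and $\E[(N-1)(N-2)]\le q^{-2j}$. So we may take $\pi_j=\min\{1,q^{-2j}/6\}$. Here $\psi(u)=1-(1+u)e^{-u}$, and $\psi(u)/u^2$ decreases. The gain is therefore at least $1-2/e-1/6>0.097$. For $u=2$ and for $u\ge4$ we have $\min\{1,u^2/6\}-\psi(u)<0.092$. As $\sum_{j<0}\tau^j\le1$, the loss is less than $0.092$.

\medskip\noindent\textbf{Case 3.} Identify $Q$ with $\F_7\times\F_8$, and take the product of independent uniform $k$-dimensional subspaces of $\F_7^n$ and $\F_8^n$. The conditional success probabilities multiply. By Case 1 we may take
$$\pi_j=\begin{cases}7^{-j-1}+8^{-j-1}&(j\ge0)\\1-56^j(1-7^{j-1}-8^{j-1})&(j<0).\end{cases}$$
The gain is at least $1/e-1/(7-\tau)-1/(8-\tau)>0.03$, and the loss is at most $(1/49+1/64)/55<0.001$. This proves Theorem \ref{Neg}.\qed

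\begin{remark}
Under the hypotheses of Theorem \ref{Opt}, the nonnegative variable $P_\bullet(C,L,\ep)/P^*_\bullet(n)-1$ has mean $o(1)$ over the ensemble. By Markov's inequality, all but a vanishing fraction of the $(n,M)_q$ codes are optimal up to a factor $1+o(1)$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{AW} Y. Altu\u{g} and A. B. Wagner, ``On exact asymptotics of the error probability in channel coding: symmetric channels,'' arXiv:1908.11419.
\bibitem{Chan} C. H. Chan, ``Decoding error probability of the random code ensemble over the erasure channel,'' arXiv:2609.04688, 2026.
\bibitem{CFX} C. H. Chan, F. Fu and M. Xiong, ``Decoding error probability of random parity-check matrix ensemble over the erasure channel,'' \emph{Des. Codes Cryptogr.}, vol. 93, pp. 51--77, 2025.
\bibitem{CHL} G. Cherlin, L. Harrington and A. H. Lachlan, ``$\aleph_0$-categorical, $\aleph_0$-stable structures,'' \emph{Ann. Pure Appl. Logic}, vol. 28, pp. 103--135, 1985.
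\bibitem{CR} H. H. Crapo and G.-C. Rota, \emph{On the Foundations of Combinatorial Theory: Combinatorial Geometries}. MIT Press, 1970.
\bibitem{Elias} P. Elias, ``Coding for two noisy channels,'' in \emph{Information Theory, Third London Symposium}, 1955, pp. 61--76.
\bibitem{GKW} J. Geelen, J. P. S. Kung and G. Whittle, ``Growth rates of minor-closed classes of matroids,'' \emph{J. Combin. Theory Ser. B}, vol. 99, pp. 420--427, 2009.
\bibitem{Merhav} N. Merhav, ``List decoding---random coding exponents and expurgated exponents,'' \emph{IEEE Trans. Inform. Theory}, vol. 60, no. 11, pp. 6749--6759, 2014.
\bibitem{Oxley} J. Oxley, \emph{Matroid Theory}, 2nd ed. Oxford University Press, 2011.
\bibitem{PPV} Y. Polyanskiy, H. V. Poor and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inform. Theory}, vol. 56, no. 5, pp. 2307--2359, 2010.
\bibitem{RA} A. Ruzmaikina and M. Aizenman, ``Characterization of invariant measures at the leading edge for competing particle systems,'' \emph{Ann. Probab.}, vol. 33, pp. 82--113, 2005.
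\bibitem{SGB} C. E. Shannon, R. G. Gallager and E. R. Berlekamp, ``Lower bounds to error probability for coding on discrete memoryless channels. I,'' \emph{Inf. Control}, vol. 10, no. 1, pp. 65--103, 1967.
\bibitem{SF} L. Shen and F. Fu, ``The decoding error probability of linear codes over the erasure channel,'' \emph{IEEE Trans. Inform. Theory}, vol. 65, no. 10, pp. 6194--6203, 2019.
\bibitem{SA} J. Simonis and A. Ashikhmin, ``Almost affine codes,'' \emph{Des. Codes Cryptogr.}, vol. 14, pp. 179--197, 1998.
\end{thebibliography}
\end{document}
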